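# LOG-CONCAVITY OF GAUSSIAN DIRECTED POLYMERS AND SUPERDIFFUSION IN 2+1 DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The point at which a random function is largest is unstable, since a slight perturbation may send it to a distant peak. Its distribution can nevertheless be very regular. Chernoff [10] found that the error of the naive estimator of the mode, suitably scaled, is asymptotically distributed like the maximizer of

$$W(z)-z^2, \tag{1.1}$$

where $W$ is a two-sided Wiener process, and he expressed the density of this maximizer through the heat equation. Groeneboom's solution in Airy functions [15] led to proofs that the density is log-concave [4], and strongly so [33]. For a multidimensional $z$ there is in general no such formula, and even the continuity of the distribution function is a recent result [9].

Suppose that a mode is followed through $n$ periods, with a fresh sample in each period and a quadratic charge for moving. Where the density is flat, an estimate with kernel $K$ is approximately a constant plus a multiple of $X_k=K*\xi_k$, where $\xi_k$ is white noise on $\mathbb R^d$. This suggests replacing (1.1) by

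$$H(\gamma)=\sum_{k=1}^n X_k(\gamma_k)-\frac12\sum_{k=1}^n|\gamma_k-\gamma_{k-1}|^2,\qquad \gamma_0=0 . \tag{1.2}$$

Let the path $\gamma$ be drawn from the density proportional to $e^{\beta H}$, or let it maximize $H$ if $\beta=\infty$. This is the *Gaussian directed polymer* in $d+1$ dimensions. The counterpart of Chernoff's question is how far the noise carries $\gamma$. All probabilities below include the average over the noise.

Without noise, and for finite $\beta$, the distance is of order $\sqrt n$. For $d\ge3$ weak noise does not change this order (see [11] for lattice models). For $d\le2$ any amount of noise is expected to increase it. For $d=1$ Petermann [24] obtained the lower exponent $3/5$, as Licea, Newman and Piza [19] had done in first passage percolation. Mejane [22] obtained the upper exponent $3/4$ for every $d$. The case $d=2$ is marginal. There Lacoin [18] proved superdiffusion when the correlations of the noise decay slowly, while for short-range noise the known arguments stop at the exponent $1/2$ (see [14], [19]).

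Our main result is that for $d=2$, for every smooth, compactly supported kernel $K\ge0$ other than zero, and for every $0<\beta\le\infty$,

$$P\Big\{\max_{k\le n}|\gamma_k|\ge\sqrt n\,(\log n)^{\alpha}\Big\}\to1\qquad\text{for }\alpha<1/12 . \tag{1.3}$$

We know of no earlier proof that a polymer in $2+1$ dimensions, with short-range noise of fixed strength, leaves the diffusive scale. The true gain is believed to be a power of $n$, and we do not prove that.

In place of an explicit formula we use the fact that the law of the whole path is log-concave, for every $d$ and $\beta$. This is shown in sections 2 and 3. Section 4 derives (1.3), with one lemma deferred to section 6.

Section 5 gives a second application. The covariance function of the stationary stochastic Burgers equation on the line is log-concave in space, and after scaling it converges *uniformly* to the function of Prähofer and Spohn [27]. In particular the covariance at a fixed site decays as a constant times $t^{-2/3}$. The earlier results known to us, such as [5] and, for the exclusion process, [3], concern moments or weak convergence of the covariance function.

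## 2. Log-concavity of the location of the maximum

A law is *log-concave* if it has a log-concave density on some affine subspace. A random function is log-concave if all its finite-dimensional laws are. Gaussian fields are examples. We use the following known facts.

(a) If $Y$ has a log-concave law and $\varphi(x,y)$ is log-concave, then $E\varphi(Y,y)$ is log-concave in $y$. Products, linear images and weak limits of log-concave laws are log-concave. If the supremum of the absolute values of countably many jointly log-concave variables is almost surely finite, it has an exponential moment. (See [8], [28].)

(b) A real log-concave variable $Y$ with mean $0$ and variance $s^2>0$ has density at most $1/s$, and $P\{|Y|>xs\}\le e^{1-x}$. For an even log-concave density $p$ on $\mathbb R^d$ with covariance $\Sigma$, the number $p(0)(\det\Sigma)^{1/2}$ lies between positive constants depending only on $d$. (See [20], section 5.)

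(c) If log-concave densities converge weakly to a continuous density, they converge uniformly ([13], Proposition 2).

LEMMA 1. *Let $X$ be a continuous log-concave random function on $\mathbb R^N$. Let $h(s,y)$ be measurable and locally bounded in $s$, and affine in $y$. Then*

$$y\mapsto E\Big[\Big(\int e^{X(s)+h(s,y)}ds\Big)^{-1}\Big] \tag{2.1}$$

*is log-concave.*

PROOF. Restrict the integral to a cube, replace $X$ by the step function which takes its values on a finite grid, and add $\epsilon>0$ to the integral. By Hölder's inequality the logarithm of the result is jointly convex in $y$ and the grid values. Hence the expected reciprocal is log-concave in $y$, by (a). Refine the grid and then enlarge the cube, using bounded convergence. Finally let $\epsilon\downarrow0$, using monotone convergence. ∎

Now let $X$ be continuous and log-concave, with stationary increments. That is, the law of $X(z+\cdot)-X(z)$ does not depend on $z$. Its oscillations on unit cubes are identically distributed and have an exponential moment, so $X(z)=O(|z|\log|z|)$ almost surely as $|z|\to\infty$.

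Let $Q(z,s)$ be a positive definite symmetric bilinear form, and write $Q(z)=Q(z,z)$. For $0<\beta<\infty$ let $G$ be the random probability measure with density proportional to

$$\exp\beta\{X(z)-Q(z)/2\}.$$

In the normalizing integral, take $z$ as the origin. By stationarity of the increments, the expected density at $z$ is

$$f_\beta(z)=E\Big[\Big(\int\exp\beta\{X(s)-X(0)-Q(z,s)-Q(s)/2\}\,ds\Big)^{-1}\Big]. \tag{2.2}$$

Because the drift is a parabola, $z$ enters the exponent linearly, and Lemma 1 applies. The function $f_\beta$ is positive and integrable as well as log-concave, and so it is finite and continuous.

For $\beta=\infty$ we need uniqueness of the maximizer, for which we argue as in [25]. The function

$$y\mapsto\max_z\{X(z)-Q(z)/2+Q(y,z)\}$$

is finite and convex. Every maximizing $z$ gives a subgradient $Q(\cdot,z)$, so the maximizer is unique for almost every $y$. By stationarity the probability of uniqueness does not depend on $y$. It therefore equals one at $y=0$. As $\beta\to\infty$, $G$ converges almost surely to the point mass at this maximizer. With (a), this establishes

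THEOREM 1. *Let $X$ be a continuous log-concave random function on $\mathbb R^N$ with stationary increments. For $0<\beta<\infty$ the density $f_\beta$ is log-concave. The maximizer of $X(z)-Q(z)/2$ is almost surely unique. Its law is the weak limit of $f_\beta$ as $\beta\to\infty$, and is log-concave.*

## 3. The directed polymer

In this section $X_1,\dots,X_n$ are any independent, continuous, stationary Gaussian fields on $\mathbb R^d$ with mean zero. For paths starting at the origin put

$$Q(v,\gamma)=\sum_{k=1}^n(v_k-v_{k-1})\cdot(\gamma_k-\gamma_{k-1}).$$

The field $\sum X_k(\gamma_k)$ is Gaussian and stationary on $\mathbb R^{nd}$. By Theorem 1 the law of $\gamma$ is log-concave, and so all its moments are finite. The law is symmetric, because $X_k(-x)$ has the same law as $X_k(x)$.

Let $\beta<\infty$. Write $\langle\cdot\rangle_X$, or $\langle\cdot\rangle$, for integration with respect to $G$, and put

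$$F(X)=\beta^{-1}\log\int e^{\beta H(\gamma)}d\gamma .$$

Let $\gamma$ and $\gamma'$ be drawn independently from the same $G$. We denote by $\nu$ the measure which is $\beta$ times the joint law of $(\gamma,\gamma')$. The factor $\beta$ will make our estimates uniform as $\beta\to\infty$.

For a fixed path $v$ define the sheared field $X^v_k(x)=X_k(x+v_k)$, which has the same law as $X$, and put $S(\gamma)=Q(v,\gamma)$. A translation of the variable of integration gives, for real $a$,

$$F(X^{av})-F(X)=\beta^{-1}\log\langle e^{\beta aS}\rangle-a^2Q(v)/2, \tag{3.1}$$

$$\langle g\,e^{\beta aS}\rangle/\langle e^{\beta aS}\rangle=\langle g(\cdot+av)\rangle_{X^{av}}. \tag{3.2}$$

Identities of this kind go back to Schulz, Villain, Brézin and Orland [31].

Let $g$ be a polynomial. The derivative in $a$ of the left side of (3.2) is $\beta$ times the covariance of $g(\cdot+av)$ and $S$ under $\langle\cdot\rangle_{X^{av}}$. Its mean absolute value is locally bounded in $a$, and its mean is a polynomial in $a$. We may therefore take expectations in (3.2) and differentiate at $a=0$. This gives

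$$\int[g(\gamma)-g(\gamma')][S(\gamma)-S(\gamma')]\,d\nu=2E\,\partial_vg(\gamma). \tag{3.3}$$

Let $e$ be a unit vector and $v_k=\min(k,j)e$. Then $S(\gamma)$ is the coordinate $y=e\cdot\gamma_j$. Take $g=y$ and $g=y^3$, and use $(y^3-y'^3)(y-y')\ge(y-y')^4/4$. We obtain

$$\int(y-y')^2d\nu=2j,\qquad \int(y-y')^4d\nu\le24\,j\,Ey^2 . \tag{3.4}$$

The first relation says that the conditional variance of $y$ given $X$ has mean $j/\beta$. Hence $Ey^2\ge j/\beta$. Combining this with (b), we arrive at

THEOREM 2. *For the fields of this section, every $d$ and $n$, and $0<\beta\le\infty$, the law of $(\gamma_1,\dots,\gamma_n)$ is symmetric and log-concave. If $\beta<\infty$, the density $p_k$ and covariance matrix $\Sigma_k$ of $\gamma_k$ satisfy*

$$\frac{c_d}{\sqrt{\det\Sigma_k}}\le p_k(0)=\max_xp_k(x)\le\frac{C_d}{\sqrt{\det\Sigma_k}}\le C_d\Big(\frac\beta k\Big)^{d/2}, \tag{3.5}$$

*where the positive constants depend only on $d$.*

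## 4. Superdiffusion in the plane

Let $d=2$ and $X_k=K*\xi_k$, where the $\xi_k$ are independent white noises. The kernel $K$ is smooth, nonnegative and not identically zero, and it vanishes for $|x|\ge r_0$. Put $\lambda^2=\int K^2$.

If $\beta<1$, then $\sqrt\beta\,\gamma$ is a polymer with $\beta=1$ and a rescaled kernel. The case $\beta=\infty$ will follow by a limit. We therefore assume $1\le\beta<\infty$. The positive constants $c,C$, and the meaning of "$n$ large", depend only on $K$. Throughout, $n$ is large and $e$ is a coordinate vector. Put

$$D=1+n^{-1}\max_{k\le n}E|\gamma_k|^2 .$$

We shall prove that

$$D\ge c\,(\log n)^{1/6}(\log\log n)^{-2/3}, \tag{4.1}$$

and so we may assume $D\le\log n$.

Informally, the reason for (4.1) is as follows. If $D$ were bounded, a shear which moves the polymer off its usual region would change $F$ by a bounded amount. But by (3.4) two paths are then far apart on a set of substantial $\nu$-measure. Consequently $F$ is correlated with the sum of squares of the block averages of the noise in that region. In two dimensions this correlation is of the same order at each of about $\log n$ block sizes, and the sums of squares at different sizes are nearly uncorrelated. The change in $F$ therefore cannot be bounded.

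Comparison with a sheared field is the method of [24], and a quadratic statistic of the noise was used by Lacoin [17] to estimate the free energy for $d=2$. To combine the two we need to know how paths behave over short times, which $D$ does not control. Lemma 4 below supplies this.

The first lemma is a version of the bound $3/4$ of [22].

LEMMA 2. *For integers $0\le j\le n/2$ and $1\le L\le n/2$, we have $E|\gamma_{j+L}-\gamma_j|^2\le CL^{3/2}$.*

PROOF. As a function of any $m$ of the white noises, $F$ is Lipschitz with constant $\lambda\sqrt m$. By the Gaussian Poincaré inequality its conditional variance, given the other noises, is at most $\lambda^2m$. Thus if $X^*$ is obtained by applying a law-preserving transformation to those $m$ noises,

$$E[F(X^*)-F(X)]=0,\qquad\|F(X^*)-F(X)\|_2\le2\lambda\sqrt m . \tag{4.2}$$

Suppose that at most $m$ of the $v_k$ are nonzero. By (3.1) for $\pm a$, Jensen's inequality and (4.2),

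$$\|\langle S\rangle\|_2\le4\lambda\sqrt m/a+aQ(v)/2\qquad(a>0).$$

By (3.3) the conditional variance of $S$ has mean $Q(v)/\beta$. Minimizing over $a$ gives

$$ES^2\le(1+8\lambda\sqrt m)\,Q(v). \tag{4.3}$$

Let $V_L=e\cdot(\gamma_{j+L}-\gamma_j)/L$. If $L\le n/4$, then $V_L-V_{2L}$ is the functional $S$ of a tent-shaped $v$ with $Q(v)=1/(2L)$ and $m\le2L$. Hence $\|V_L-V_{2L}\|_2\le CL^{-1/4}$. If $n/4<L\le n/2$, then (4.3) with $Q(v)=1/L$ and $m\le n$ gives $\|V_L\|_2\le CL^{-1/4}$. Summing over successive doublings gives this last bound for every $L\le n/2$. ∎

LEMMA 3. *For $j\le n$ and every bounded measurable $g\ge0$,*

$$\int g(\gamma)\min(1,|\gamma_j-\gamma'_j|^2)\,d\nu\le C\sqrt{\log n}\;\|g(\gamma)\|_2 . \tag{4.4}$$

PROOF. Let $R$ be the covariance function of $X_j$. Gaussian integration by parts gives

$$E[g(\gamma)X_j(\gamma_j)]=\int g(\gamma)[R(0)-R(\gamma_j-\gamma'_j)]\,d\nu .$$

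Also

$$R(0)-R(u)=\tfrac12\int[K(x+u)-K(x)]^2dx\ge c\min(1,|u|^2).$$

The variable $\sup_x|X_j(x)|/\sqrt{\log(2+|x|)}$ is finite by the Borel–Cantelli lemma, and has all moments by (a). Since $E|\gamma_j|^2\le n\log n$, it follows that $\|X_j(\gamma_j)\|_2\le C\sqrt{\log n}$. The Schwarz inequality gives (4.4). ∎

Put $w=n^{2/5}$, and call two paths *separated at $j$* if they belong to

$$\mathcal S_j=\{(\gamma,\gamma'):|\gamma_j-\gamma'_j|\ge2w\}.$$

Let $j\ge n/4$. By (4.4) with $g=1$, the complement of $\mathcal S_j$ contributes at most $Cw^2\sqrt{\log n}\le j$ to the first integral in (3.4). So $\mathcal S_j$ contributes at least $j$. The Schwarz inequality and the second relation in (3.4) give $j^2\le\nu(\mathcal S_j)\cdot24jDn$, whence

$$\nu(\mathcal S_j)\ge\frac1{96D}. \tag{4.5}$$

The next lemma says that separated paths move diffusively over short times. Its proof is in section 6.

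LEMMA 4. *For integers $n/4\le j\le n/3$ and $1\le\ell\le n^{1/40}$, and for $A\ge1$,*

$$\nu\big(\mathcal S_j\cap\{|\gamma_{j+\ell}-\gamma_j|\ge3A\sqrt\ell\}\big)\le32A^{-2}+C(\log n)^{-2}. \tag{4.6}$$

We now construct the sums of squares. Put

$$A=160\sqrt D,\qquad\theta=20\log\log n,\qquad M=\lfloor(\log_4n)/80\rfloor .$$

For $M<m\le2M$ put $\ell_m=4^m$ and $r_m=6A\,2^m$. Then $\ell_m\le n^{1/40}$ and $2r_0\le r_m\le w/4$.

Choose a set $J$ of $T\ge n/15$ consecutive integers in $[n/4,n/3]$, with $T$ a multiple of $\ell_{2M}$. Choose a square $\Lambda=[-s,s]^2$, with $s$ a multiple of $r_{2M}$ and

$$\theta\sqrt{Dn}\le s\le2\theta\sqrt{Dn}.$$

By Theorem 2 and (b),

$$P\{|\gamma_k|>s/2\}\le C(\log n)^{-7}\qquad(k\le n). \tag{4.7}$$

At level $m$, divide $J\times\Lambda$ into blocks $I\times b$, where $I$ consists of $\ell_m$ consecutive times and $b$ is a square of side $r_m$. These partitions are nested, and level $m$ has $N_m=4s^2T/(\ell_mr_m^2)$ blocks. Define

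$$\eta_{I,b}=(\ell_mr_m^2)^{-1/2}\sum_{k\in I}\xi_k(b),\qquad Y_m=(2N_m)^{-1/2}\sum_{I,b}(\eta_{I,b}^2-1).$$

The variables $\eta$ at one level are independent and standard normal. If a block at level $m$ lies in one at level $m'$, their squared correlation is $16^{m-m'}$. It follows that $EY_mY_{m'}=4^{-|m-m'|}$, and hence

$$\Big\|\sum_{M<m\le2M}Y_m\Big\|_2\le\sqrt{2M}. \tag{4.8}$$

Fix $m$, write $\ell=\ell_m$ and $r=r_m$, and put

$$\tau_{I,b}(\gamma)=\sum_{k\in I}(K*1_b)(\gamma_k).$$

Then $H$ is the sum of $(\ell r^2)^{-1/2}\eta_{I,b}\tau_{I,b}$ and a function independent of $\eta_{I,b}$. Since $\tau_{I,b}$ is bounded, we may integrate by parts twice in $\eta_{I,b}$ to obtain

$$E[F(X)(\eta_{I,b}^2-1)]=\frac1{2\ell r^2}\int[\tau_{I,b}(\gamma)-\tau_{I,b}(\gamma')]^2d\nu . \tag{4.9}$$

The same formula holds for $F(X^v)$, with $\gamma+v$ and $\gamma'+v$ on the right.

To bound (4.9) from below, let $j$ be the first time in $I$. Remove from $\mathcal S_j$ the pairs for which any of the following occurs:

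(i) $|\gamma_k-\gamma_j|\ge r/2$ for more than half of the times $k\in I$;

(ii) $|\gamma_j|>s/2$;

(iii) $|\gamma'_k-\gamma'_j|>w$ for some $k\in I$.

Since $r/2=3A\sqrt\ell$, Lemma 4 and Markov's inequality show that (i) removes $\nu$-measure at most

$$64A^{-2}+C(\log n)^{-2}=\frac1{400D}+C(\log n)^{-2}.$$

By (4.7) and (4.4), (ii) removes at most $C(\log n)^{-3}$. By Lemma 2 with $L=1$, event (iii) has probability at most $C\ell/w$. By (4.4) and the symmetry of $\nu$, it too removes at most $C(\log n)^{-3}$. In view of (4.5) and $D\le\log n$, the remaining pairs have measure at least $1/(200D)$.

For such a pair consider the square containing $\gamma_j$ and its eight neighbors. These lie in $\Lambda$, and they cover the support of $K(\gamma_k-\cdot)$ for at least half of the times in $I$. One of them therefore has $\tau_{I,b}(\gamma)\ge(\ell/18)\int K$. All nine have $\tau_{I,b}(\gamma')=0$, because $\gamma'$ stays at distance at least $w>3r+r_0$ from $\gamma_j$. Thus

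$$\sum_b\int[\tau_{I,b}(\gamma)-\tau_{I,b}(\gamma')]^2d\nu\ge c\,\ell^2/D . \tag{4.10}$$

Next take $v_k=16(s/n)ke$, so that $|v_k|\ge4s$ on $J$. We have

$$\sum_{b\subset\Lambda}|K*1_b(x)-K*1_b(x')|\le C\min(1,|x-x'|),$$

and the left side vanishes unless $x$ or $x'$ is within $r_0$ of $\Lambda$. For $x=\gamma_k+v_k$ with $k\in J$, that requires $|\gamma_k|>s$. By the Schwarz inequality, (4.4) and (4.7),

$$\begin{aligned}\sum_b\int[\tau_{I,b}(\gamma+v)-\tau_{I,b}(\gamma'+v)]^2d\nu&\le C\ell\sum_{k\in I}\int1_{\{|\gamma_k|>s\}}\min(1,|\gamma_k-\gamma_k'|^2)\,d\nu\\&\le C\ell^2(\log n)^{-3}.\end{aligned} \tag{4.11}$$

This is negligible compared with (4.10). Summing (4.9) over the blocks, of which there are $T/\ell$ in the time direction, gives

$$E\{[F(X)-F(X^v)]Y_m\}\ge\frac{c}{\sqrt{N_m}\,\ell r^2}\cdot\frac T\ell\cdot\frac{\ell^2}D\ge\frac{c\sqrt T}{sAD}\ge\frac c{\theta D^2}. \tag{4.12}$$

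The level $m$ has cancelled from the bound. This is where $d=2$ is used.

On the other hand, by (3.1) and (3.2) the derivative of $F(X^{av})$ in $a$ is $\langle S\rangle_{X^{av}}$, where now $S=16(s/n)\,e\cdot\gamma_n$. Integrating over $0\le a\le1$,

$$\|F(X^v)-F(X)\|_2\le16(s/n)\sqrt{Dn}\le32\,\theta D . \tag{4.13}$$

Add (4.12) over the $M$ levels, and apply the Schwarz inequality with (4.8) and (4.13). The result is

$$\frac{cM}{\theta D^2}\le32\,\theta D\sqrt{2M}.$$

Hence $\theta^4D^6\ge cM$, which is (4.1).

Some coordinate $e\cdot\gamma_k$ has variance at least $(D-1)n/2$. It is log-concave, so by (b) its density is at most $[(D-1)n/2]^{-1/2}$. This gives (4.14) below, uniformly for $1\le\beta<\infty$. The event in (4.14) is open, so Theorem 1 carries the bound to $\beta=\infty$. We conclude with

THEOREM 3. *Let $d=2$ and $X_k=K*\xi_k$, with independent white noises $\xi_k$ and a smooth, nonnegative, compactly supported $K\not\equiv0$. Let $0<\beta\le\infty$. There are $C$ and $n_0$, depending only on $K$ and $\min(\beta,1)$, such that for $n\ge n_0$ and all $x>0$,*

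$$P\Big\{\max_{k\le n}|\gamma_k|<x\,\sqrt n\,\frac{(\log n)^{1/12}}{(\log\log n)^{1/3}}\Big\}\le Cx . \tag{4.14}$$

*In particular (1.3) holds, and the paths $n^{-1/2}\gamma_{\lfloor nt\rfloor}$, $0\le t\le1$, are not bounded in probability in the uniform norm.*

## 5. The heat equation with noise

We return to one space dimension. Let $Z_t(y,x)$ be the fundamental solution, started at $y$, of

$$\partial_tZ=\tfrac12\partial_x^2Z+Z\xi, \tag{5.1}$$

where $\xi$ is space-time white noise. For $t>0$ it is continuous and positive, and its mean is the heat kernel $q_t(x-y)$ (see [2]). Its law is unchanged by translation, by reflection, and by exchange of $x$ and $y$.

Let $W$ be an independent two-sided Wiener process, let $\sigma\ge0$, and put

$$h(t,x)=\log\int Z_t(y,x)e^{\sigma W(y)}dy,\qquad p_t(y)=E\big[Z_t(y,0)e^{\sigma W(y)-h(t,0)}\big]. \tag{5.2}$$

Then $p_t$ is an even, positive probability density.

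When $\sigma=1$, $u=\partial_xh$ is the stationary solution of the stochastic Burgers equation, and $h(t,x)$ has finite variance [5]. In this case $p_t$ is known to be the covariance function of $u$ (see [16], [21]). Indeed, let $\psi$ be a test function with primitive $\Psi$, $\Psi(0)=0$. Shifting $W$ by $\epsilon\Psi$ and differentiating the Cameron–Martin formula at $\epsilon=0$ gives

$$E\Big[h(t,x)\int\psi\,dW\Big]=\int\Psi(x+y)p_t(y)\,dy .$$

Differentiation in $x$ yields, in the sense of distributions,

$$E[u(t,x)u(0,0)]=p_t(x)\qquad(\sigma=1). \tag{5.3}$$

We show that $p_t$ is log-concave for every $\sigma$. Smooth $\xi$ in space on a scale $\epsilon$. Let $X_k(x)$ be the integral of the smoothed noise at $x$ over the times from $t-kt/n$ to $t-(k-1)t/n$. For a Brownian motion $B$ from the origin, put

$$Z^{\epsilon,n}(g)=E_B\Big[g(B_t)\exp\Big\{\sum_{k=1}^nX_k(B_{kt/n})-c_\epsilon t\Big\}\Big], \tag{5.4}$$

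where $c_\epsilon$ is chosen so that the exponential has mean one.

For each continuous path the Gaussian exponent converges in $L^2$ as $n\to\infty$. Hence for bounded continuous $g$, (5.4) converges in $L^1$ to the Feynman–Kac solution of the smoothed equation. As $\epsilon\to0$, that solution converges in $L^1$ to $\int Z_t(y,0)g(y)dy$, by [7]. All these functionals are positive and linear, with mean $\int q_tg$. The convergence therefore extends to every $g$ integrable with respect to $q_t$.

Given $W$, apply this to $g=e^{\sigma W}$ and $g=\varphi e^{\sigma W}$, with $\varphi$ bounded and continuous. The ratio is bounded and converges in probability. Thus $p_t$ is a weak limit of the laws of the last coordinate of polymers in the field

$$\sum_kX_k(\gamma_k)+\sigma W(\gamma_n).$$

This field is Gaussian with stationary increments on $\mathbb R^n$. By Theorem 1 and (a), $p_t$ has a log-concave version. That version is positive and continuous, and we use it from now on.

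Put $L_t=(2t^2)^{1/3}$, $\beta_t=(t/2)^{1/3}$, and

$$\mathfrak h_t(z)=\beta_t^{-1}\{\log Z_t(L_tz,0)+t/24\}.$$

We use two known results as $t\to\infty$. First, $\mathfrak h_t$ converges in law, uniformly on compact sets, to $\mathcal A(z)-z^2$, where $\mathcal A$ is the stationary Airy$_2$ process ([30], [32]; see also [1]). Second, $\sup_z\{\mathfrak h_t(z)+z^2/2\}$ is bounded above in probability ([12], section 4).

By Brownian scaling, $L_tp_t(L_tz)$ is the mean of the random density proportional to

$$\exp\beta_t\{\mathfrak h_t(z)+\sqrt2\,\sigma W(z)\}. \tag{5.5}$$

The expression in braces is at most $O_p(1)-z^2/4$, and its minimum over $[0,1]$ is bounded in probability. Hence these laws are tight. Moreover, the function

$$\mathcal A(z)+\sqrt2\,\sigma W(z)-z^2, \tag{5.6}$$

with $\mathcal A$ and $W$ independent, has a unique maximizer with a log-concave law. This follows from Theorem 1, since $\mathcal A$ is log-concave ([6], Theorem 9). As $\beta_t\to\infty$, Skorokhod's representation and Laplace's method on compact sets show that $L_tp_t(L_tz)$ converges weakly to this law.

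The limit law is symmetric and has unbounded support. For $\sigma=0$ the latter is shown in [29]. For $\sigma>0$ it follows from the Cameron–Martin theorem, since adding a tall enough bump to $W$ moves the maximizer into any given interval with positive probability. The law therefore has a positive, continuous, log-concave density $f_\sigma$. Fact (c) now yields

THEOREM 4. *For every $\sigma\ge0$ and $t>0$ the density $p_t$ is log-concave, as is the density $f_\sigma$ of the maximizer of (5.6). As $t\to\infty$,*

$$\sup_z|L_t\,p_t(L_tz)-f_\sigma(z)|\to0 . \tag{5.7}$$

*In particular, for $\sigma=1$ the covariance function (5.3) is continuous, is nonincreasing in $|x|$, and satisfies*

$$p_t(0)\sim2^{-1/3}f_1(0)\,t^{-2/3}. \tag{5.8}$$

Here $f_0$ is the endpoint density of Moreno Flores, Quastel and Remenik [23], and $f_1$ is the Prähofer–Spohn scaling function (see [21], [26]). Omitting $\mathcal A$ from (5.6) leaves Chernoff's problem (1.1), up to scale.

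## 6. Miscellaneous remarks

We first supply the proof deferred from section 4, keeping the notation and assumptions of that section. The idea is to shear the noise in distant parts of the plane in independently chosen directions. This does not change the mean of $F$. If separated paths often had large increments, however, the polymer would gain by choosing between them.

PROOF OF LEMMA 4. Put

$$L=\lceil n^{1/10}\rceil,\qquad t=(\log n)^{-3},\qquad a=\frac{2t}{A\sqrt\ell}\le1 .$$

Let $v_{j+i}=\{\min(i,\ell)-i\ell/L\}e$ for $0\le i\le L$, and let $v_k=0$ for other $k$. Then $|v_k|\le\ell$, $Q(v)\le\ell$, and

$$S(\gamma)=e\cdot(\gamma_{j+\ell}-\gamma_j)-\frac\ell L\,e\cdot(\gamma_{j+L}-\gamma_j). \tag{6.1}$$

Divide the plane into squares of side $w$. Let $\mathcal G$ be the set of paths for which $\gamma_j,\dots,\gamma_{j+L}$ all lie in one square, at distance more than $r_0+\ell$ from its boundary. By Lemma 2 the expected length of this part of the path is at most $CL$. By averaging over translations of the grid, we can fix its position so that

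$$\delta=P\{\gamma\notin\mathcal G\}\le CL/w\le Cn^{-3/10}. \tag{6.2}$$

Let $\mathcal P$ be the set of pairs in $\mathcal S_j$ such that both paths are in $\mathcal G$ and $|S(\gamma)|\ge A\sqrt\ell$. Our task is to bound $\nu(\mathcal P)$.

Give the squares $b$ independent fair signs $\epsilon_b$, independent of the noise. Regard each square as a torus, and within it translate $\xi_k$ by $\mp a\epsilon_bv_k$. Given the signs, the results are again independent white noises. Let $X^\pm$ be the corresponding fields, and put

$$\Delta=F(X^+)+F(X^-)-2F(X).$$

At most $L$ noises have been changed. By (4.2),

$$E\Delta=0,\qquad\|\Delta\|_2\le4\lambda\sqrt L . \tag{6.3}$$

Let $\epsilon(\gamma)$ be the sign of the square containing $\gamma_j$. For $\gamma\in\mathcal G$ the translation meets no boundary near the path, and so

$$X_k^\pm\big(\gamma_k\mp a\epsilon(\gamma)v_k\big)=X_k(\gamma_k)\qquad\text{for all }k.$$

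Since $v_j=0$, the map $\gamma\mapsto\gamma\mp a\epsilon(\gamma)v$ is one-to-one and preserves volume. Restricting the integral which defines $F(X^\pm)$ to the image of $\mathcal G$, we find

$$e^{\beta[F(X^\pm)-F(X)]}\ge e^{-\beta a^2Q(v)/2}\,\langle1_{\mathcal G}\,e^{\pm\beta a\epsilon S}\rangle .$$

Multiply these two inequalities, and symmetrize in $\gamma$ and $\gamma'$. With $U=a\{\epsilon(\gamma)S(\gamma)-\epsilon(\gamma')S(\gamma')\}$, this gives

$$\Delta+a^2Q(v)\ge\beta^{-1}\log\int_{\mathcal G\times\mathcal G}\cosh(\beta U)\,d(G\otimes G). \tag{6.4}$$

Put

$$g=G(\mathcal G),\quad q=(G\otimes G)(\mathcal P),\quad q^*=(G\otimes G)(\mathcal P\cap\{|U|\ge2t\}),\quad\omega=e^{\beta t}-1 .$$

Since $\cosh(2\beta t)\ge1+\omega^2/2$, the integral in (6.4) is at least $g^2(1+q^*\omega^2/2)$. For $0\le y\le1$, concavity gives $\log(1+y\omega)\ge y\beta t$. Apply this with $y=\frac12\min(1,q^*\omega)$. On the event $\Omega=\{g\ge1/2\}$ we obtain

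$$\Delta+4t^2A^{-2}\ge-4(1-g)+\tfrac t2\min(1,q^*\omega). \tag{6.5}$$

For a pair in $\mathcal P$, the points $\gamma_j$ and $\gamma_j'$ lie in different squares, and $a|S(\gamma)|\ge2t$. Thus $|U|\ge2t$ for at least half of the choices of signs, and the mean of $q^*$ over the signs is at least $q/2$. Because $q^*\le q$, we have, when $q>0$,

$$\min(1,q^*\omega)\ge(q^*/q)\min(1,q\omega).$$

The event $\Omega$ does not involve the signs, and $P(\Omega^c)\le2\delta$. By (6.2) and (6.3),

$$E[\Delta;\Omega]=-E[\Delta;\Omega^c]\le C\sqrt{L\delta}\le Cn^{-1/10}.$$

Integrating (6.5) over $\Omega$ therefore gives

$$E\min(1,q\omega)\le16\,tA^{-2}+Cn^{-1/10}/t . \tag{6.6}$$

When $\beta$ is large, (6.6) limits the probability that two paths come within $t$ of a tie, whereas $\nu$ measures the density of exact ties. Log-concavity lets us pass from the one to the other.

Fix a path $\gamma$. Let $\mathcal P_\gamma=\{\gamma':(\gamma,\gamma')\in\mathcal P\}$, and let $\pi(\gamma)$ be the density of $G$ at $\gamma$. For real $y$ define

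$$\phi(y)=E\,\frac{e^{\beta H(\gamma)}}{\int\exp\beta\{H(\gamma')+y1_{\mathcal P_\gamma}(\gamma')\}\,d\gamma'}=E\,\frac{\pi(\gamma)}{1+(e^{\beta y}-1)G(\mathcal P_\gamma)} .$$

By Lemma 1, $\phi$ is log-concave. We have $\phi(0)=f_\beta(\gamma)$ and, by dominated convergence,

$$\phi'(0)=-f_\beta(\gamma)\mu(\gamma),\qquad\text{where}\quad\mu(\gamma)=\frac{\beta\,E[\pi(\gamma)G(\mathcal P_\gamma)]}{f_\beta(\gamma)}\le\beta .$$

Hence $\phi(t)\le f_\beta(\gamma)e^{-t\mu(\gamma)}$, and so

$$f_\beta(\gamma)\{1-e^{-t\mu(\gamma)}\}\le\phi(0)-\phi(t)\le E[\pi(\gamma)\min\{1,\omega G(\mathcal P_\gamma)\}].$$

Integrating over $\gamma$ and using Jensen's inequality,

$$E\{1-e^{-t\mu(\gamma)}\}\le E\min(1,q\omega). \tag{6.7}$$

By its definition, $E\mu=\nu(\mathcal P)$ and $E\mu^2=\int_{\mathcal P}\mu(\gamma)\,d\nu$. Since $\mathcal P\subset\mathcal S_j$, Lemma 3 bounds the latter by $C\sqrt{\log n}\,\|\mu\|_2$, so that $E\mu^2\le C\log n$. Using $1-e^{-x}\ge x-x^2/2$ with (6.6) and (6.7), we get

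$$\nu(\mathcal P)\le16A^{-2}+Cn^{-1/10}t^{-2}+Ct\log n\le16A^{-2}+C(\log n)^{-2}. \tag{6.8}$$

Two exceptional sets remain. A path lies outside $\mathcal G$ with probability $\delta$. By Lemma 2, the last term in (6.1) exceeds $\sqrt\ell$ in absolute value with probability at most $C\ell L^{-1/2}\le Cn^{-1/40}$. By Lemma 3, the pairs in $\mathcal S_j$ for which either path is exceptional have $\nu$-measure at most $C(\log n)^{-2}$.

For any other pair in $\mathcal S_j$, the inequality $|e\cdot(\gamma_{j+\ell}-\gamma_j)|\ge2A\sqrt\ell$ implies membership in $\mathcal P$. A vector of length at least $3A\sqrt\ell$ has a coordinate this large. Adding (6.8) for the two coordinates proves (4.6). ∎

We close with the limits of these results. Theorem 3 concerns the largest displacement along the path. The proof exhibits a time $k$ at which $\gamma_k$ is superdiffusive, but does not show that $k=n$ will serve. We do not expect the exponent $1/12$ to have any significance, since we used only the part of $F$ which is quadratic in the noise.

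The quadratic charge in (1.2) is used both in (2.2) and in (3.1), so the arguments do not apply as they stand to lattice walks. Finally, the tracking problem of section 1 served only to motivate (1.2). We make no claim about the accuracy of its Gaussian approximation.
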